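\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}

\title{\bf Critical Multiplicative Noise for a Class of Linear-quadratic Stackelberg Differential Games on Networks with Asymmetric Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We ask how far the existence of open-loop Stackelberg equilibria under asymmetric information extends from supply chains to supply networks. The players have the same input matrix and state weights. They differ in a scalar price of effort and in the Brownian components they observe. All such games on a network are solvable if and only if the network consists of complete tiers. Among networks with $N$ players, a fixed number $h\ge2$ of levels and total coupling at most $\exp(N^{1/4})$, the least level of multiplicative noise that can destroy solvability has the exact order $N^{-(h-1)/2}$. For three levels this is $1/N$. With no restriction on levels or coupling, it is $2^{-\Theta(N)}$. In every counterexample each leader knows all that its followers know. The extremal examples have piecewise constant coefficients and a state dimension that grows with $N$.

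\section{Introduction}

We consider stochastic {\it linear-quadratic} (LQ for short) Stackelberg differential games in which leadership is a partial order and different players observe different sources of noise. An advertising problem shows how such games arise.

\begin{example}
(Advertising in a supply network) Several firms promote one brand in $n$ markets. The gap $x(t)\in\R^n$ between goodwill and its target obeys
\[
dx=\Big[Ax+B\sum_i v_i+b\Big]dt+\sum_k\big[C_kx+\sigma_k\big]dW_k,
\]
where $v_i$ is the effort of firm $i$ and the $W_k$ are demand shocks. Every firm wants a small gap, but pays only for its own effort. A retailer sees some of the shocks, and a distributor sees at least what its retailers see. Each distributor commits to a plan and anticipates the answer of its own retailers. It takes the plans of the other firms as given. Do mutually consistent plans exist?
\end{example}

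Yong \cite{Yong} treated one leader and one follower with common information. Shi et al. \cite{SWX16,SWX20} allowed nested and overlapping information, and Si and Shi \cite{SiShi} considered two leaders and two followers. Our starting point is Kang and Shi \cite{KS}, who studied a chain of three players with nested information and multiplicative noise of arbitrary size. They describe information by an adjacency matrix, and their motivation includes a six-firm network in which a distributor does not lead every retailer. Their analysis covers the chain only.

For networks, the closest result that we know is due to Hinnosaar \cite{Hin}. Under regularity conditions on demand, his static scalar pricing game has a unique equilibrium on every acyclic transitive network. Laine \cite{Laine} defined equilibria for general networks of optimization problems, and Khan et al. \cite{Khan} computed local equilibria of deterministic dynamic games on forests. These three models have no privately observed noise. It is also classical that open-loop LQ Nash equilibria can fail to exist \cite{Eisele}. We exclude that phenomenon by giving all players the same state weights. Then every network is solvable if information is symmetric, and also if the noise is additive. Any failure is caused by asymmetric information and multiplicative noise acting together.

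For this class of games we prove three results.
\begin{itemize}
\item Unconditional solvability extends from chains exactly to networks of complete tiers. It fails for three otherwise identical players with the three filtrations of \cite{KS}, once the middle player is taken out of the chain (Theorem \ref{th1}).
\item A game with $N$ players and $h\ge2$ levels is solvable if its noise level is at most $c_hN^{-(h-1)/2}$ and its coupling is at most $\exp(N^{1/4})$. A noise level of $17^{-N}/36$ is safe for all networks and couplings (Theorem \ref{th2}).
\item The first bound is optimal up to a constant depending on $h$, and the second up to the base of the exponential, when the dimensions of the state and the noise are unrestricted (Theorems \ref{th3} and \ref{th4}).
\end{itemize}
The extremal example uses a known fact about Schur multipliers: deleting entries of a Hadamard matrix can greatly increase its norm (see \cite{Bennett} for background). Our network repeats this deletion at every level, in an alternating pattern suggested by pointer chasing in communication complexity \cite{NW}. The matching estimate uses an elementary double operator integral, in the spirit of \cite{BS}. No Riccati equation is used.

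Section 2 defines the game. Section 3 contains the results and their proofs, and Section 4 lists what remains open.

\section{Problem formulation}

Let $W=(W_1,\dots,W_d)$ be a standard Brownian motion on $[0,T]$, with augmented filtration $(\mathcal F_t)$. A {\it network} is a finite partially ordered set $P$ of players, where $j\prec i$ means that $i$ leads $j$. Put $D_i\triangleq\{j:j\prec i\}$. A set $D\subseteq P$ is a {\it lower set} if $D_i\subseteq D$ for all $i\in D$. Its number of {\it levels} is the largest number of players in a chain of $D$. The network is {\it tiered} if it splits into numbered tiers such that $j\prec i$ exactly when $j$ lies in a lower tier than $i$.

Player $i$ observes the sources $W_k$ with $k\in I_i\subseteq\{1,\dots,d\}$. Its admissible set $\mathcal V_i$ consists of the processes in $\cU\triangleq L^2_{\mathcal F}(0,T;\R^n)$ that are adapted to these sources. Information is {\it monotone} if $j\prec i$ implies $I_j\subseteq I_i$.

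\begin{remark}
The sets $I_i$ are the rows of the adjacency matrix of \cite{KS}. There $1\prec2\prec3$ and $I_1=\{3\}$, $I_2=\{2,3\}$, $I_3=\{1,2,3\}$. Our existence results allow any sets $I_i$. All our counterexamples have monotone information.
\end{remark}

The state and the costs are
\begin{gather}
dx=\Big[Ax+B\sum_{i\in P}v_i+b\Big]dt+\sum_{k=1}^d\big[C_kx+\sigma_k\big]dW_k,\qquad x(0)=x_0\in\R^n,\\
J_i=\frac12\E\Big\{\int_0^T\big[\langle Qx,x\rangle+s_i^{-1}|v_i|^2\big]dt+\langle Gx(T),x(T)\rangle\Big\}.
\end{gather}
Here $A,B,C_k,Q,b,\sigma_k$ are bounded deterministic functions of time, $Q\ge0$, $G\ge0$, and the $s_i>0$ are constants.

Equilibria are defined recursively, as in \cite{Hin,Laine,Khan}. Let $D$ be a lower set such that $D_i$ is well posed for each $i\in D$, the empty set being well posed. Fix the controls outside $D$. A family $(v_i)_{i\in D}$ is an {\it equilibrium of $D$} if, for each $i\in D$:
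\begin{itemize}
\item[(E1)] $(v_j)_{j\in D_i}$ is the equilibrium of $D_i$, given all other controls;
\item[(E2)] $v_i$ minimizes $J_i$ over $\mathcal V_i$, when $D_i$ answers each deviation with its equilibrium and the remaining controls are frozen.
\end{itemize}
Such a set $D$ is {\it well posed} if it has exactly one equilibrium for each choice of the outside controls. The game is {\it solvable} if every lower set is well posed. On a chain of three players, an equilibrium of $P$ is the open-loop Stackelberg equilibrium of \cite{KS}.

Let $\dot\Pi+A^\top\Pi+\Pi A+Q=0$ and $\Pi(T)=G$. The {\it noise level is at most $\nu$} if there are bounded matrix functions $\Gamma_k$ with
\begin{equation}\label{level}
C_k=\Gamma_kQ^{1/2},\qquad \sum_k\Gamma_k^\top\Pi\,\Gamma_k\le\nu I\quad\text{a.e. on }[0,T].
\end{equation}
For uniformly positive $Q$ this says $\sum_kC_k^\top\Pi C_k\le\nu Q$. For instance, if $n=1$, $A=G=0$, $Q=1$ and the $C_k$ are constant, the least $\nu$ is $T\sum_kC_k^2$. The additive noise $\sigma_k$ is unrestricted.

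The {\it output} of a process $x$ is
\[
y=(Q^{1/2}x,\,G^{1/2}x(T))\in\cH\triangleq L^2_{\mathcal F}(0,T;\R^n)\oplus L^2(\mathcal F_T;\R^n).
\]
Let $L:\cU\to\cH$ map the total control to the output when $x_0,b,\sigma_k$ vanish. Let $L_0$ be the same map when the $C_k$ vanish too. The {\it coupling} is $\gamma\triangleq\|L_0\|^2\sum_is_i$.

\section{Existence of Stackelberg equilibrium strategies}

We first reduce the game to a linear equation, and then treat three problems in turn. Each subsection ends with the theorem that it proves.

If $\xi$ is the uncontrolled output, then $y=\xi+L\sum_iv_i$ and $2J_i=\|y\|^2+s_i^{-1}\|v_i\|^2$. Let $E_i$ be the orthogonal projection of $\cU$ onto $\mathcal V_i$, and write $M^{-*}=(M^{-1})^*$. As long as the inverses exist, define
\begin{equation}\label{M}
S_i\triangleq s_iLE_iL^*,\qquad M_D\triangleq I+\sum_{i\in D}S_iM_{D_i}^{-*}.
\end{equation}
{\it Suppose that $M_{D_i}$ is invertible for each $i\in D$. Then these sets $D_i$ are well posed, and the equilibria of $D$ are exactly the families}
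\begin{equation}\label{eq}
v_i=-s_iE_iL^*M_{D_i}^{-*}y\quad(i\in D),\qquad\text{where}\quad M_Dy=\xi+L\sum_{i\notin D}v_i.
\end{equation}
We prove this by induction on $|D|$. Applied to $D_i$, the claim shows that $D_i$ is well posed, and that a deviation $v$ of Player $i$ changes the output by $M_{D_i}^{-1}Lv$. The problem in (E2) is therefore strictly convex. Given (E1), its first-order condition is the formula for $v_i$ in \eqref{eq}, with $y$ the actual output. Condition (E1) is the same formula for all $j\in D_i$. Finally, $y$ is the output of the controls in \eqref{eq} exactly when it solves the second equation. This proves the claim. In particular, the game is solvable if all $M_D$ are invertible.

\begin{remark}\label{split}
Suppose that closed subspaces $\cU_0\subseteq\cU$ and $\cH_0\subseteq\cH$ satisfy $E_i\cU_0\subseteq\cU_0$ for all $i$, $L\cU_0\subseteq\cH_0$ and $L^*\cH_0\subseteq\cU_0$. The admissible sets and the costs then split into those of a game on $(\cU_0,\cH_0)$ and those of a game on the orthogonal complements. By induction on $|D|$, a well posed lower set is well posed in both games, and its equilibrium is the sum of the two equilibria. The argument for \eqref{eq} applies to each game. So, to disprove solvability, it suffices to work on $\cH_0$.
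\end{remark}

\begin{remark}
If all $I_i$ coincide, the $S_i$ are multiples of one nonnegative operator. Every $M_D$ is then a function of this operator with $M_D\ge I$. Hence the game is solvable on every network, whatever the noise.
\end{remark}

\subsection{Problem of the shape of the network}

Let $P$ be tiered. A nonempty lower set $D$ consists of a union $D'$ of full tiers and a nonempty part of the next tier. By \eqref{M},
\[
M_DM_{D'}^*=M_{D'}M_{D'}^*+\sum_{i\in D\setminus D'}S_i .
\]
If $M_{D'}$ is invertible, the right side is uniformly positive. So all $M_D$ are invertible, by induction.

Next take three players with $s_i=1$ and $I_1=\{3\}$, $I_2=\{2,3\}$, $I_3=\{1,2,3\}$. Let $1\prec3$ be the only relation. Put
\[
b_1=(1,0)^\top,\qquad b_2=(-9,12)^\top,\qquad b_3=(-34,35)^\top .
\]
Let $v$ be the first component of the total control, the other components having no effect. On $[0,6]$, the state $(\eta_1,\eta_2,\eta_3,\zeta)\in\R^3\times\R^2$ starts from zero and obeys
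\begin{equation}\label{three}
\begin{aligned}
d\eta_1&=1_{[0,1)}dW_3+1_{[1,2)}v\,dt,\qquad d\eta_2=1_{[2,3)}\eta_1dW_2,\qquad d\eta_3=1_{[3,4)}v\,dt,\\
d\zeta&=1_{[4,5)}(b_1\eta_2+b_2\eta_3)dW_1+1_{[5,6]}b_3v\,dt .
\end{aligned}
\end{equation}
The only state cost is $|\zeta(6)|^2$. With $\chi_3=W_3(1)$, $\chi_2=W_2(3)-W_2(2)$ and $\chi_1=W_1(5)-W_1(4)$,
\[
\zeta(6)=b_1\chi_1\chi_2\Big(\chi_3+\int_1^2v\,dt\Big)+b_2\chi_1\int_3^4v\,dt+b_3\int_5^6v\,dt .
\]
By independence of increments, Remark \ref{split} applies to $\cH_0=\chi_1\chi_2\chi_3\R^2$ and to the span $\cU_0$ of the orthonormal controls
\[
\chi_31_{[1,2)},\qquad\chi_2\chi_31_{[3,4)},\qquad\chi_1\chi_2\chi_31_{[5,6]}.
\]
The map $L$ sends these to $b_1,b_2,b_3$. The projection $E_i$ keeps the first $i$ of them and annihilates the others. So on $\cH_0\cong\R^2$,
\[
\xi=b_1,\qquad S_i=\sum_{k\le i}b_kb_k^\top,\qquad
M_P=I+S_1+S_2+S_3(I+S_1)^{-1}=\begin{pmatrix}703&-1406\\-757&1514\end{pmatrix}.
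\]
This matrix has rank one, and $b_1$ is not in its range. By \eqref{eq}, there is no equilibrium.

Finally let $P$ be any network that is not tiered. It contains players $1\prec3$ and a player $2$ incomparable with both. Otherwise ``equal or incomparable'' would be an equivalence relation, and its classes would be tiers. A player strictly between $1$ and $3$ is also incomparable with $2$, so we may choose the triple with nobody between $1$ and $3$.

Put $D=D_2\cup D_3\cup\{2,3\}$. Use \eqref{three} with all $s_i=1$, and keep $I_1,I_2,I_3$. Let the other members of $D$ observe nothing, and let the players outside $D$ observe everything. Within $D$, Players 2 and 3 have no leader and Player 1 is led only by Player 3. So the information is monotone. The uninformed players have $S_i=0$ on $\cH_0$, so $M_D$ is the matrix above. Taking zero controls outside $D$ shows that $D$ is not well posed. We have proved the following.

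\begin{theorem}\label{th1}
Every game of Section 2 on a tiered network is solvable. Every other network carries a game that is not solvable, with $n=5$, all $s_i=1$, and monotone information taken from the nested family $\emptyset\subset\{3\}\subset\{2,3\}\subset\{1,2,3\}$.
\end{theorem}

\subsection{Problem of weak noise}\label{weak}

Let there be at most $N$ players and at most $h$ levels, and let \eqref{level} hold.

\medskip\noindent{\it Step 1: separating the noise from the information.}
For $y=(y_1,y_2)\in\cH$, let $\Psi y$ be the output of the solution of
\[
dz=Az\,dt+\sum_k\Gamma_ky_1\,dW_k,\qquad z(0)=0.
\]
It\^o's formula for $\langle\Pi z,z\rangle$ gives $\|\Psi y\|^2=\E\int_0^T\sum_k\langle\Pi\Gamma_ky_1,\Gamma_ky_1\rangle dt$. Hence $\|\Psi\|\le\sqrt\nu$. Also $L=L_0+\Psi L$. Assume that $\Phi\triangleq I-\Psi$ is invertible, as it is for $\nu<1$. Then $L=\Phi^{-1}L_0$.

We use the Wiener--It\^o expansion \cite[Section 1.1]{Nualart}. It says that $L^2(\mathcal F_t)$ is the orthogonal sum, over finite words $\omega=k_1\cdots k_p$, of the spaces of iterated integrals
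\[
\int_{t_1<\dots<t_p<t}f\,dW_{k_1}(t_1)\cdots dW_{k_p}(t_p)
\]
with deterministic square integrable $f$. The empty word gives the constants. Applying this at each time yields $\cU=\bigoplus\cU_\omega$ and $\cH=\bigoplus\cH_\omega$. Since the coefficients are deterministic,
\begin{equation}\label{words}
L_0\cU_\omega\subseteq\cH_\omega,\qquad\Psi\cH_\omega\subseteq\bigoplus_k\cH_{\omega k}.
\end{equation}
On $\cU_\omega$, the projection $E_j$ is a scalar $e_j(\omega)$. It equals $1$ if all letters of $\omega$ lie in $I_j$, and $0$ otherwise. Thus $K\triangleq L_0L_0^*$ preserves $\cH_\omega$, and $\Phi S_j\Phi^*=s_je_j(\omega)K$ there.

Define functions of $\omega$ and $\lambda\in[0,\|K\|]$ recursively by
\begin{equation}\label{weights}
a_j\triangleq\frac{s_je_j(\omega)\lambda}{m_{D_j}},\qquad m_D\triangleq1+\sum_{j\in D}a_j,\qquad w_{D,0}\triangleq\frac1{m_D},\qquad w_{D,j}\triangleq\frac{a_j}{m_D}.
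\end{equation}
We identify such a function $u$ with the self-adjoint operator equal to $u(\omega,K)$ on $\cH_\omega$. The weights $w_{D,j}$, $j\in D\cup\{0\}$, are nonnegative and sum to one. Put
\[
Z\triangleq\Phi\Phi^*,\qquad U_D\triangleq m_D^{-1}\Phi M_D\Phi^*.
\]
Then $M_D$ is invertible exactly when $U_D$ is. Since $\Phi S_jM_{D_j}^{-*}\Phi^*=a_jU_{D_j}^{-*}Z$, equation \eqref{M} becomes
\begin{equation}\label{U}
U_D=w_{D,0}Z+\sum_{j\in D}w_{D,j}U_{D_j}^{-*}Z,\qquad U_\emptyset=Z .
\end{equation}
If $j$ has no followers, then $U_{D_j}^{-*}Z=I$. So, with $D^+\triangleq\{j\in D:D_j\ne\emptyset\}$,
\begin{equation}\label{UI}
U_D-I=w_{D,0}(Z-I)+\sum_{j\in D^+}w_{D,j}\big(U_{D_j}^{-*}Z-I\big).
\end{equation}
The right side has at most $N$ terms. As $\sum_jw_{D,j}^2\le I$, any operators $T_j$ satisfy
\begin{equation}\label{row}
\Big\|\sum_jw_{D,j}T_j\Big\|^2\le\sum_j\|T_j\|^2 .
\end{equation}

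\medskip\noindent{\it Step 2: bounds for arbitrary coupling.}
For the rest of this subsection let $\nu<1$, so that $\|Z-I\|\le\delta\triangleq3\sqrt\nu$. If $\|U-I\|\le\varepsilon$ and $\delta\le\varepsilon\le1/2$, then
\[
\|U^{-*}Z-I\|=\|U^{-*}(Z-U^*)\|\le4\varepsilon .
\]
Number the players so that followers precede their leaders, and set
\[
\varepsilon_k^2=\delta^2+\sum_{j\le k}\|U_{D_j}^{-*}Z-I\|^2 .
\]
By \eqref{UI} and \eqref{row}, $\|U_D-I\|\le\varepsilon_k$ for lower sets $D\subseteq\{1,\dots,k\}$. Hence $\varepsilon_k^2\le17\varepsilon_{k-1}^2$ while $\varepsilon_{k-1}\le1/2$. So all $U_D$ are invertible if $17^{N/2}\delta\le1/2$.

Induction on the number $k$ of levels of $D$ gives, in the same way, $\|U_D-I\|\le(4\sqrt N)^{k-1}\delta$. So $(4\sqrt N)^{h-1}\delta\le1/2$ also suffices.

\medskip\noindent{\it Step 3: the first-order term.}
Step 2 allows terms of size $\sqrt\nu$ to grow by $\sqrt N$ at each level. We now use \eqref{words} to show that they grow much less. Write $Z=I+Y+\Psi\Psi^*$ with $Y=-\Psi-\Psi^*$. The part of $U_D$ that is linear in $\Psi$ is given by
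\[
X_\emptyset=Y,\qquad X_D=w_{D,0}Y+\sum_{j\in D}w_{D,j}\big(Y-X_{D_j}^*\big).
\]
We claim that
\begin{equation}\label{X}
\|X_D\|\le2\sqrt\nu\,(1+2h\theta),\qquad\theta\triangleq\log(1+\gamma).
\end{equation}

Let primes denote derivatives in $\lambda$. The identity $\lambda a_j'=a_j(1-\lambda m_{D_j}'/m_{D_j})$ gives, by induction, $0\le\lambda a_j'\le a_j$ and $0\le\lambda m_D'\le m_D-1$. Also $m_D-1\le s\lambda$, where $s=\sum_is_i$. Therefore
\[
\sum_{j\in D\cup\{0\}}|\lambda w_{D,j}'|\le\frac{2\lambda m_D'}{m_D}\le\frac{2s\lambda}{1+s\lambda}.
\]
In this step only, replace $\lambda$ by the variable $t=\log(1+s\lambda)\in[0,\theta]$. The last bound reads $\sum_j|\partial_tw_{D,j}|\le2$.

Expanding the recursion writes $X_D$ as a finite sum $\sum_\alpha u_\alpha Y\tilde u_\alpha$, where $u_\alpha,\tilde u_\alpha$ are signed products of weights. For pairs $p,q$ of the form $(\omega,t)$, the function $F_D(p,q)=\sum_\alpha u_\alpha(p)\tilde u_\alpha(q)$ satisfies
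\[
F_\emptyset=1,\qquad F_D(p,q)=w_{D,0}(p)+\sum_{j\in D}w_{D,j}(p)\big(1-F_{D_j}(q,p)\big).
\]
By induction, $0\le F_D\le1$. If $D$ has $k$ levels, the $t$-derivative of $F_D$ in either argument is likewise at most $2k$ in modulus.

Let $\Theta_t$ be the spectral projection of $\log(I+sK)$ for $(t,\infty)$. Then
\[
\tilde u_\alpha=\tilde u_\alpha(\cdot,0)+\int_0^\theta\partial_t\tilde u_\alpha(\cdot,t)\,\Theta_t\,dt,
\]
where $\tilde u_\alpha(\cdot,t)$ is a function of the word alone. By \eqref{words}, any such function $c$ satisfies $\Psi c=\hat c\,\Psi$, where $\hat c(\omega k)=c(\omega)$. Consequently
\[
\sum_\alpha u_\alpha\Psi\tilde u_\alpha=f_0\Psi+\int_0^\theta(\partial_tf_t)\,\Psi\,\Theta_t\,dt,\qquad f_t(\omega k,t')\triangleq F_D\big((\omega k,t'),(\omega,t)\big),
\]
with $f_t=0$ on the empty word. As $\|f_0\|\le1$ and $\|\partial_tf_t\|\le2h$, this operator has norm at most $\sqrt\nu(1+2h\theta)$. Exchanging the arguments of $F_D$ gives the same bound for $\sum_\alpha\tilde u_\alpha\Psi u_\alpha$, which is the adjoint of $\sum_\alpha u_\alpha\Psi^*\tilde u_\alpha$. This proves \eqref{X}.

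\medskip\noindent{\it Step 4: the remainder.}
Let $h\ge2$ and $\gamma\le\exp(N^{1/4})$, so that $\theta\le2N^{1/4}$. If $D$ has at most $k$ levels, then $\|X_D\|\le\kappa_k$, where
\[
\kappa_1=2\sqrt\nu,\qquad\kappa_k=10hN^{1/4}\sqrt\nu\quad(k\ge2).
\]
For $k=1$ this holds because $X_D=w_{D,0}Y$. Put $R_D=U_D-I-X_D$ and $\Delta_j=U_{D_j}^*-I$. From \eqref{UI},
\[
R_D=w_{D,0}\Psi\Psi^*+\sum_{j\in D^+}w_{D,j}\Big[\Psi\Psi^*-R_{D_j}^*-(I+\Delta_j)^{-1}\Delta_j(Z-I-\Delta_j)\Big].
\]
Suppose that $\|X_{D_j}\|\le\kappa$ and $\|R_{D_j}\|\le\varrho$, where $2\sqrt\nu\le\kappa\le1/4$ and $\varrho\le1/4$. The bracket then has norm at most
\[
\nu+\varrho+2(\kappa+\varrho)(3\sqrt\nu+\kappa+\varrho)\le6\kappa^2+4\varrho .
\]
By \eqref{row}, lower sets with at most $k$ levels satisfy $\|R_D\|\le\varrho_k$, where
\[
\varrho_1=\nu,\qquad\varrho_k=\sqrt N\,(6\kappa_{k-1}^2+4\varrho_{k-1}),
\]
as long as the earlier $\kappa$'s and $\varrho$'s are at most $1/4$. Now $\kappa_{k-1}^2\le100h^2N^{(k-2)/2}\nu$ for all $k\ge2$. Hence $\varrho_k=O_h(N^{(k-1)/2}\nu)$ for $k\le h$. If $N^{(h-1)/2}\nu$ is small enough in terms of $h$, all $\kappa_k,\varrho_k$ with $k\le h$ are at most $1/4$. Then $\|U_D-I\|\le1/2$ for every $D$. We arrive at the following result.

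\begin{theorem}\label{th2}
Consider a game of Section 2 with at most $N$ players, at most $h\ge2$ levels and noise level at most $\nu$. It is solvable under each of these conditions:
\begin{itemize}
\item[(a)] $\nu\le17^{-N}/36$;
\item[(b)] $\nu\le(16N)^{-(h-1)}/36$;
\item[(c)] $\nu\le c_hN^{-(h-1)/2}$ and $\gamma\le\exp(N^{1/4})$, where $c_h>0$ depends only on $h$.
\end{itemize}
\end{theorem}

\subsection{Problem of the critical noise level}

Fix $h\ge2$ and put $r=h-1$. Let $\mu\ge64$ be a power of $4$, and put
\[
N=5r\mu,\qquad g=(1+\sqrt\mu)/2\ge9/2,\qquad\rho_0=2g^{-r}\le4/9 .
\]
Write $\mathbf 1$ for an all-ones vector. Let $H$ be the $\mu\times\mu$ tensor power of the $4\times4$ matrix $\mathbf 1\mathbf 1^\top-2I$. It is symmetric with entries $\pm1$, and $H^2=\mu I$, $H\mathbf 1=\sqrt\mu\,\mathbf 1$. So $\mathsf O\triangleq(H/\sqrt\mu)^{\otimes r}$ is symmetric and $\mathsf O^2=I$.

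\medskip\noindent{\it Step 1: the state equation.}
There are $d=2\mu^r$ sources. They form two {\it sides}, each indexed by the tuples $(z_1,\dots,z_r)\in\{1,\dots,\mu\}^r$. For $0\le\rho\le\rho_0$, define the $d\times d$ matrices
\[
Z'\triangleq\alpha\begin{pmatrix}I&\rho\mathsf O\\\rho\mathsf O&I\end{pmatrix}\ge I,\qquad\Xi\triangleq(Z'-I)^{1/2},\qquad\text{where }\alpha=\frac1{1-\rho}.
\]
Let $T=3$ and $\beta\ge1$. The state $(x',x'')\in\R^d\times\R$ and the total control $(v',v'')$ satisfy
\begin{equation}\label{big}
dx'=1_{[0,1)}\beta v'dt,\qquad dx''=1_{[1,2)}\sum_z(\Xi x'+\sigma)_z\,dW_z+1_{[2,3]}v''dt,
\end{equation}
with $x''(0)=0$ and $\sigma\in\R^d$. The state cost is $\int_1^2|x'|^2dt+|x''(3)|^2$. Condition \eqref{level} holds with $\Gamma_z=C_z$ and
\begin{equation}\label{nu}
\nu=\|\Xi\|^2=\frac{2\rho}{1-\rho}\le8g^{-r}.
\end{equation}

Put $\chi_z=W_z(2)-W_z(1)$. Let $\cH_0$ consist of the outputs with $x'=u_0$ on $[1,2)$ and $x''(3)=\sum_zu_z\chi_z$, for deterministic $(u_0,u)\in\R^{2d}$. Let $\cU_0$ consist of the controls $v'=u_01_{[0,1)}$, $v''=\sum_zu_z\chi_z1_{[2,3]}$. These coordinates are isometric, and direct computation gives
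\[
L_0(u_0,u)=L_0^*(u_0,u)=(\beta u_0,u),\qquad\Psi(u_0,u)=(0,\Xi u_0),\qquad\Psi^*(u_0,u)=(\Xi u,0).
\]
The projection $E_i$ deletes the $u_z$ with $z\notin I_i$. Moreover $\|L_0\|=\beta$ and $\Psi^2=0$, so $\Phi$ is invertible. Remark \ref{split} and Step 1 of Subsection \ref{weak} apply, and we work on $\cH_0$ from now on. There
\[
Z=\begin{pmatrix}I&-\Xi\\-\Xi&Z'\end{pmatrix},
\]
and the weights are diagonal. They are given by \eqref{weights}, with the empty word and $\lambda=\beta^2$ on $u_0$, and with the word $z$ and $\lambda=1$ on $u_z$. The uncontrolled output $\xi=(x'(0),\Xi x'(0)+\sigma)$ can be any vector of $\cH_0$.

\medskip\noindent{\it Step 2: the network.}
The network has two branches, one for each side, with no relation between them. Fix a branch. Let $\Sigma_r$ be its side, and let $\Sigma_{\ell-1}$ be the side opposite to $\Sigma_\ell$ for $\ell=r,\dots,0$. Let $\tau$ be a large parameter, and put
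\[
p_\ell=2h(\ell+1),\qquad q_\ell=p_\ell-h+\ell,\qquad\beta^2=\tau^{4h^2+1}.
\]
The branch has the following players, where $u\in\{1,\dots,\mu\}$.
\begin{itemize}
\item Common retailers $\mathsf c_\ell$, $0\le\ell\le r$, with $s=\tau^{q_\ell}$. Retailer $\mathsf c_\ell$ observes $\Sigma_{\ell-1}$.
\item Exclusive retailers $\mathsf e_{\ell,u}$, $1\le\ell\le r$, with $s=\tau^{p_\ell-h}$. Retailer $\mathsf e_{\ell,u}$ observes the $z\in\Sigma_\ell$ with $z_\ell\ne u$, and the $z\in\Sigma_{\ell-1}$ with $H(u,z_\ell)=-1$.
\item Distributors $\mathsf d_{\ell,u}$, $1\le\ell\le r$, with $s=\tau^{p_\ell+q_{\ell-1}}$. For $\ell\ge2$ they observe everything. Distributor $\mathsf d_{1,u}$ observes $\Sigma_1$ and the sources of $\mathsf e_{1,u}$.
\end{itemize}
Let $P_\ell$ be the set of players of the branch whose first index is at most $\ell$. Retailers lead nobody, and $\mathsf d_{\ell,u}$ leads $D_{\ell,u}\triangleq P_{\ell-1}\cup\{\mathsf e_{\ell,u}\}$. This is a partial order with $h$ levels and monotone information. The two branches have $4r\mu+2r+2\le N$ players in all.

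\medskip\noindent{\it Step 3: the weights are almost $0$ or $1$.}
Write $f\sim f'$ for $f=f'(1+O_h(N/\tau))$. A term of $m_D=1+\sum_ja_j$, or the corresponding player, {\it dominates} if the term is $\sim m_D$. We claim that, for $1\le\ell\le r$,
\begin{equation}\label{mass}
m_{P_\ell}\sim a_{\mathsf d_{\ell,z_\ell}}\sim\tau^{p_\ell}\ \text{ at }z\in\Sigma_\ell,\qquad
m_{P_\ell}\sim a_{\mathsf c_\ell}=\tau^{q_\ell}\ \text{ at }z\in\Sigma_{\ell-1}.
\end{equation}
For $\ell=0$ the second relation holds, and $m_{P_0}=1$ on $\Sigma_0$. For the induction step, let $j=\mathsf d_{\ell,u}$. A source $z$ falls into one of three cases.
\begin{itemize}
\item[(i)] Retailer $\mathsf e_{\ell,u}$ observes $z$. It dominates in $D_{\ell,u}$, since $p_\ell-h=p_{\ell-1}+h$. Thus $a_j\le\tau^{q_{\ell-1}+h}\le\tau^{p_\ell-h}$.
\item[(ii)] $z\in\Sigma_\ell$ and $z_\ell=u$. Then $\mathsf c_{\ell-1}$ dominates in $D_{\ell,u}$, and $a_j\sim\tau^{p_\ell}$.
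\item[(iii)] $z\in\Sigma_{\ell-1}$ and $H(u,z_\ell)=1$. If $\ell\ge2$, then $\mathsf d_{\ell-1,z_{\ell-1}}$ dominates in $D_{\ell,u}$, and $a_j\sim\tau^{p_\ell+q_{\ell-1}-p_{\ell-1}}=\tau^{q_\ell-1}$. If $\ell=1$, then $m_{D_{1,u}}=1$ and $a_j=0$.
\end{itemize}
Since $p_\ell-h\le q_\ell-1$ and $q_\ell\le p_\ell-1$, summation gives \eqref{mass}. It also follows that, in the whole network $P$, the dominating player at $z$ is $\mathsf d_{r,z_r}$ of the branch that belongs to the side of $z$.

On the coordinates $u_0$, each retailer has $a_j\ge\beta^2$. Each distributor therefore has $a_j\le s_j\le\tau^{4h^2}$. So the retailers together carry weight $1-O(N/\tau)$ there, in every nonempty lower set.

For $D=D_{\ell,u}$ and $D=P$, define $\bar U_D$ by \eqref{U} with the weights replaced by their limits as $\tau\to\infty$. All retailers are counted together here, since each contributes the matrix $I$. Then
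\begin{equation}\label{bar}
\bar U_D=\begin{pmatrix}I&0\\ *&V_D\end{pmatrix}.
\end{equation}
The lower block row of $\bar U_D^{-\top}Z$ is $V_D^{-\top}(-\Xi,Z')$. Hence row $z$ of $V_D$ is row $z$ of $I$ if a retailer dominates, of $Z'$ if the term $1$ dominates, and of $V_{D_j}^{-\top}Z'$ if a distributor $j$ dominates. The next step shows that these inverses exist.

\medskip\noindent{\it Step 4: solving the limit recursion.}
The matrix $\Lambda=\frac12(I+\mathbf 1\mathbf 1^\top/\sqrt\mu)$ commutes with $H$. It has the simple eigenvalue $g$, and its other eigenvalues equal $1/2$. Let $\Lambda_\ell$ act as $\Lambda$ on the $\ell$th factor of $(\R^\mu)^{\otimes r}$, and define
\begin{equation}\label{k}
k_0=0,\qquad k_\ell=\Lambda_\ell\,\varphi(k_{\ell-1}),\qquad\varphi(x)\triangleq\frac{\rho-x}{1-\rho x}.
\end{equation}
Thus $k_\ell$ is a function of $\Lambda_1,\dots,\Lambda_\ell$. It is symmetric and commutes with $\mathsf O$.

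The map $\varphi$ is an involution of $(-1,1)$ with $|\varphi(x)|\le|x|+\rho$. Hence also $|\varphi(x)|\ge|x|-\rho$. On a joint eigenspace where $\Lambda_\ell=\lambda_\ell$ for all $\ell$, induction gives $|k_\ell|\le\rho\sum_{i=1}^\ell\lambda_i\cdots\lambda_\ell$. In particular
\begin{equation}\label{small}
\|k_\ell\|\le\frac{\rho_0g^r}{g-1}\le\frac47\qquad(\ell<r),
\end{equation}
so the recursion is well defined.

We claim the following for $1\le\ell\le r$. {\it Each $V_{D_{\ell,u}}$ is invertible. If, for each $z\in\Sigma_\ell$, we take row $z$ of $V_{D_{\ell,z_\ell}}^{-\top}$, we obtain the matrix $(I,\,-k_\ell\mathsf O)$, with columns ordered as $(\Sigma_\ell,\Sigma_{\ell-1})$.}

Let $\pi_u$ and $\pi_u'$ be the coordinate projections onto $\{z:H(u,z_\ell)=1\}$ and $\{z:z_\ell=u\}$. They act on the $\ell$th factor, so they commute with $k_{\ell-1}$. In cases (i) and (ii), the row of $V_{D_{\ell,u}}$ is that of $I$. In case (iii) it is that of $(-k_{\ell-1}\mathsf O,\,I)Z'$. This follows from the claim for $\ell-1$ if $\ell\ge2$, and from $k_0=0$ if $\ell=1$. Therefore
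\[
V_{D_{\ell,u}}=\begin{pmatrix}I&0\\X'&Y'\end{pmatrix},\qquad
X'=\alpha\pi_u(\rho I-k_{\ell-1})\mathsf O,\qquad Y'=\alpha\pi_u(I-\rho k_{\ell-1})+I-\pi_u .
\]
By \eqref{small}, $Y'\ge I/2$, and $(Y')^{-1}X'=\pi_u\varphi(k_{\ell-1})\mathsf O$. The upper block row of $V_{D_{\ell,u}}^{-\top}$ is thus $(I,\,-\varphi(k_{\ell-1})\mathsf O\pi_u)$. Choosing $u=z_\ell$ in row $z$ replaces $\mathsf O\pi_u$ by $\sum_u\pi_u'\mathsf O\pi_u$. This deletes the negative entries of $H$ in the $\ell$th factor, and so turns $H$ into
\[
\tfrac12(H+\mathbf 1\mathbf 1^\top)=\Lambda H .
\]
Hence $\sum_u\pi_u'\mathsf O\pi_u=\Lambda_\ell\mathsf O$, and the claim follows from \eqref{k}.

Applying the claim to both branches, we obtain
\begin{equation}\label{top}
V_P=\begin{pmatrix}I&-k_r\mathsf O\\-k_r\mathsf O&I\end{pmatrix}Z',\qquad\det\bar U_P=\det Z'\cdot\det(I-k_r^2).
\end{equation}
Take $\rho=\rho_0$. On the one-dimensional eigenspace where all $\lambda_\ell=g$,
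\[
|k_r|\ge\rho_0\Big(g^r-\sum_{i=1}^{r-1}g^i\Big)\ge2\Big(1-\frac1{g-1}\Big)\ge\frac{10}7 .
\]
On every other joint eigenspace,
\[
|k_r|\le\rho_0\Big(\frac{g^{r-1}}2+\sum_{i=1}^{r-1}g^i\Big)\le\frac1g+\frac2{g-1}\le\frac{50}{63}.
\]
So exactly one eigenvalue of $I-k_r^2$ is negative, none is zero, and $\det\bar U_P<0$ at $\rho_0$.

\medskip\noindent{\it Step 5: returning to finite $\tau$.}
By Step 4, the matrices $V_{D_{\ell,u}}$ and their inverses are bounded by an absolute constant for all $\rho\in[0,\rho_0]$. The same holds for $V_P$ and its inverse at $\rho_0$. Each row of the block $*$ in \eqref{bar} is zero, a row of $-\Xi$, or a row of some $-V_{D_j}^{-\top}\Xi$. So this block has norm $O(\sqrt d)$. The corresponding matrices $\bar U_D$ and their inverses therefore have norm at most $N^{O_h(1)}$.

Now compare \eqref{U} with its limit. It has at most $N+1$ terms, and the weights differ from their limits by $O_h(N/\tau)$. Also
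\[
\|U^{-1}-\bar U^{-1}\|\le2\|\bar U^{-1}\|^2\|U-\bar U\|\quad\text{whenever}\quad\|\bar U^{-1}\|\,\|U-\bar U\|\le\tfrac12 .
\]
Each of the $h$ levels thus multiplies the error by at most $N^{O_h(1)}$ and adds at most $N^{O_h(1)}/\tau$. Take $\tau=N^{a}$, with $a$ large enough in terms of $h$. Then $\|\bar U_D^{-1}(U_D-\bar U_D)\|\le1/2$ for all $D=D_{\ell,u}$ and $\rho\in[0,\rho_0]$, and for $D=P$ at $\rho_0$.

It follows that all $U_{D_j}$, $j\in P$, are invertible throughout $[0,\rho_0]$, and that $\det U_P<0$ at $\rho_0$. At $\rho=0$ we have $Z=I$, so $U_P=I$. By continuity $U_P$, and with it $M_P$, is singular for some $\rho\in(0,\rho_0)$. Choose $x'(0)$ and $\sigma$ so that $\xi$ lies outside the range of $M_P$. By \eqref{eq} and Remark \ref{split}, $P$ is not well posed. The coupling is $\beta^2\sum_is_i\le N\tau^{8h^2+1}$. Together with \eqref{nu}, this proves the next theorem.

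\begin{theorem}\label{th3}
Let $h\ge2$, and let $\mu\ge64$ be a power of $4$. There is a game of Section 2 that is not solvable and has monotone information, $h$ levels, at most $N=5(h-1)\mu$ players, state dimension $2\mu^{h-1}+1$, coupling at most $N^{O_h(1)}$, and noise level at most
\[
8\Big(\frac2{1+\sqrt\mu}\Big)^{h-1}.
\]
\end{theorem}

To compare the bounds, let $\nu_*(N)$ be the infimum of all $\nu$ for which some game with at most $N$ players and noise level at most $\nu$ is not solvable. The dimensions $n,d$ are free. Define $\nu_*(N,h)$ in the same way, for games that also have at most $h$ levels and coupling at most $\exp(N^{1/4})$.

For fixed $h$ and large $N$, use Theorem \ref{th3} with the largest power $\mu$ of $4$ such that $5(h-1)\mu\le N$. Then $\mu>N/(20h)$, and the coupling is below $\exp(N^{1/4})$. For $\nu_*(N)$, use $\mu=64$ and $h-1=\lfloor N/320\rfloor$. The noise level is then at most $36\,(9/2)^{-N/320}\le36\cdot2^{-N/150}$. Theorem \ref{th2} supplies the opposite inequalities.

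\begin{theorem}\label{th4}
For each $h\ge2$ and all sufficiently large $N$,
\[
c_h\,N^{-(h-1)/2}\le\nu_*(N,h)\le8\,(80h)^{(h-1)/2}\,N^{-(h-1)/2}.
\]
For all $N\ge320$,
\[
17^{-N}/36\le\nu_*(N)\le36\cdot2^{-N/150}.
\]
Both statements remain true if only games with monotone information are admitted.
\end{theorem}

\begin{remark}
For fixed $h$ and large $N$, every player in the game of Theorem \ref{th3} faces a unique reaction of its followers, and has a unique best reply. Indeed, each $D_j$ has at most $h-1$ levels. So Theorem \ref{th2}(c) applies to it if $h\ge3$, and Theorem \ref{th1} applies if $h=2$. The failure is that the best replies have no common fixed point.
\end{remark}

\section{Conclusions and Prospects}

For players with a common input matrix and common state weights, a supply chain tolerates any multiplicative noise. This property extends to tiered networks and to no others, even when leaders know all that their followers know. In the worst case over general networks, each additional level reduces the admissible noise level by a factor of order $\sqrt N$, for a fixed number of levels and coupling at most $\exp(N^{1/4})$.

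Three questions remain open. For unrestricted coupling and fixed $h$, our bounds only place the critical level between the orders $N^{-(h-1)}$ and $N^{-(h-1)/2}$. The exact exponential rate of $\nu_*(N)$ is unknown. Finally, our counterexamples use vector states and time-dependent coefficients, and it would be useful to classify the networks that are always solvable for a scalar state with constant coefficients.

\end{document}
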